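# The Conditional Benamou-Brenier Theorem through Kantorovich Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the conditional Benamou-Brenier theorem of Kerrigan, Migliorini and Smyth, which expresses the conditional Wasserstein distance as the least action of a triangular flow. The proof covers arbitrary separable Hilbert spaces and all exponents $1\le p<\infty$, and its only input from transport theory is static Kantorovich duality. We interpolate a pair of dual potentials by the Hopf-Lax formula, smooth the result with one finite-dimensional convolution, and insert it into the continuity equation. We use neither the unconditional Benamou-Brenier theorem nor a superposition principle, and we never disintegrate the continuity equation.

## 1 Introduction

In a Bayesian inverse problem, one wants to sample an unknown $u$ from a conditional distribution $\nu(u\mid y)$ for many observations $y$. A flow-based sampler does so by carrying a joint source measure $\eta$ to the joint target $\nu$ along a *triangular* vector field, which moves $u$ and leaves $y$ fixed. Kerrigan et al. [2024, Theorem 5] determined the least action of such a flow:

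$$
\min\int_0^1\|v_t\|_{L^p(\gamma_t)}^p\,dt=\int_Y W_p^p(\eta^y,\nu^y)\,d\mu(y).
$$

Here $1<p<\infty$, the measure $\mu$ is the common law of $y$, and both variables may be infinite-dimensional. This conditional Benamou-Brenier theorem underlies their flow matching method for conditional optimal transport (COT).

The harder half of the theorem is the lower bound on the action. The original proof splits the continuity equation into one equation for each $y$ and chooses continuous representatives of the conditional curves. It then projects these curves to finite dimensions and applies the unconditional theorem of Ambrosio et al. [2005, Theorem 8.3.1]. That theorem in turn requires regularizing the measures and representing the regularized solution by the flow of an ordinary differential equation. All of these steps can be avoided by working on the test functions and leaving the measures unchanged. We proceed as follows.

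1. In Section 4, we write the conditional Wasserstein distance as a supremum over pairs of bounded continuous functions on the joint space.
2. In Section 5, we turn each such pair into smooth cylindrical test functions (Lemma 2). The lower bound on the action is then a single integration, and a conditional expectation supplies a flow attaining it. This proves the theorem (Theorem 1), including the case $p=1$.
3. At the end of Section 5, we also recover the characterization of absolutely continuous curves from which the theorem was first deduced. The proof of Theorem 1 does not depend on it.

Appendices A and B.1–B.3 contain the entire proof of Theorem 1.

## 2 Related Work

**Conditional Optimal Transport.** The static problem and its dual are studied by Hosseini et al. [2023], Kitagawa and Takatsu [2024] and Chemseddine et al. [2025]. Encoding the constraint by a cost that is infinite between distinct fibers is a known device [Peszek and Poyato, 2023, Kitagawa and Takatsu, 2024]. Proposition 2 is therefore not new, and we prove it to keep the argument self-contained.

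On the dynamic side, Peszek and Poyato [2023] and Barboni et al. [2024] characterize absolutely continuous curves for $p=2$ in finite dimensions, and Kerrigan et al. [2024] treat Hilbert spaces. Ledesma et al. [2026] prove a quadratic Benamou-Brenier formula on foliated Riemannian manifolds. Their lower bound rests on a leafwise superposition principle, which represents an arbitrary flow by a measure on trajectories. Our lower bound constructs no trajectories. For the upper bound we use the standard averaged velocity of a linear interpolation [Ambrosio et al., 2021, Lecture 17], as Chemseddine et al. [2025] do in the conditional Euclidean setting.

**Duality and Hamilton-Jacobi Subsolutions.** The Hamilton-Jacobi inequality already appears as a dual constraint in Benamou and Brenier [2000]. The idea of bounding a Wasserstein distance by integrating a Hopf-Lax function along a curve of measures is due to Kuwada [2010]. The closest argument to ours is that of Gigli and Han [2015], who apply this idea to the continuity equation on metric measure spaces, for curves with bounded densities. Related dual methods are used for extended distances by Ambrosio et al. [2016] and in Lorentzian geometry by Gigli et al. [2026]. Smoothing a subsolution by convolution is also classical.

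We take the dual strategy from this literature. Our contribution is an implementation for the conditional problem that needs no regularity theory. Gigli and Han start from Lipschitz potentials and use a differential inequality for the Hopf-Lax function. We start from merely continuous potentials and never differentiate that function. We use only a two-sided bound and a finite-difference inequality, both of which behave well under projection and averaging. One formula then handles the constraint, the lack of smoothness and the infinite dimension together.

## 3 Background and Notation

Let $Y$ and $U$ be separable real Hilbert spaces, and let $X=Y\times U$ be their orthogonal sum, with points $x=(y,u)$. We identify $U$ with the closed subspace $\{0\}\times U$, so that $x+w=(y,u+w)$ for $w\in U$.

We write $\mathcal P(X)$ for the Borel probability measures on $X$, and $\eta(f)=\int f\,d\eta$. Narrow convergence means convergence against the space $C_b(X)$ of bounded continuous functions. The set of couplings of $\eta$ and $\nu$ is $\Pi(\eta,\nu)$, and $W_p$ is the $p$-Wasserstein distance on $U$. The conditional laws of $u$ given $y$ under $\eta$ form a Borel family $(\eta^y)$, unique up to a null set of the $Y$-marginal. Unless stated otherwise, $1\le p<\infty$.

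### 3.1 Static Optimal Transport

The following textbook result is the only theorem on optimal transport that we assume.

**Proposition 1** (Kantorovich Duality; Villani [2009, Theorems 4.1 and 5.10(i)])**.** *Let $S$ be a Polish space, let $c:S\times S\to[0,\infty]$ be lower semicontinuous, and let $\eta,\nu\in\mathcal P(S)$. Then*

$$
\min_{\pi\in\Pi(\eta,\nu)}\int c\,d\pi
=\sup\big\{\nu(g)-\eta(f)\ :\ f,g\in C_b(S),\ \ g(x')-f(x)\le c(x,x')\ \text{for all }x,x'\big\},
$$

*and the minimum is attained.*

## 4 Conditional Wasserstein Space

We work with the space and the distance used by Kerrigan et al. [2024].

**Definition 1** (Conditional Wasserstein Space and Distance)**.** For $\mu\in\mathcal P(Y)$, let $\mathcal P_p^\mu(X)$ consist of the measures in $\mathcal P(X)$ with finite $p$th moment and $Y$-marginal $\mu$. For $\eta,\nu\in\mathcal P_p^\mu(X)$, set

$$
W_p^\mu(\eta,\nu)=\Big(\int_Y W_p^p(\eta^y,\nu^y)\,d\mu(y)\Big)^{1/p}.
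$$

The triangle inequality for $W_p^\mu$ follows from that for $W_p$ and Minkowski's inequality.

We call $(f,g)\in C_b(X)\times C_b(X)$ a *dual pair* if

$$
g(x+w)\le f(x)+|w|^p\qquad\text{for all }x\in X,\ w\in U. \tag{1}
$$

The next proposition describes the distance on the joint space. After it, conditional measures play no further role.

**Proposition 2** (Primal and Dual Forms of $W_p^\mu$)**.** *For $\eta,\nu\in\mathcal P_p^\mu(X)$,*

$$
W_p^\mu(\eta,\nu)^p=\min_{(Z,\Delta)}\mathbb E|\Delta|^p=\sup_{(f,g)}\big[\nu(g)-\eta(f)\big]<\infty. \tag{2}
$$

*The minimum is over random variables $Z\in X$ and $\Delta\in U$ with $Z\sim\eta$ and $Z+\Delta\sim\nu$. The supremum is over dual pairs.*

**Example: Functions of the Observation.** For any $h\in C_b(Y)$, the functions $f(y,u)=g(y,u)=h(y)$ form a dual pair. Such pairs enforce the constraint, since they make the supremum in (2) infinite when the $Y$-marginals differ. They also show that (1) imposes no smoothness in $y$.

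## 5 Conditional Benamou-Brenier Theorem

By Proposition 2, the lower bound amounts to showing that $\nu(g)-\eta(f)$ never exceeds the action of a triangular flow from $\eta$ to $\nu$. We first record which functions can be differentiated along a flow, and then build such functions from $f$ and $g$.

**Continuity Equation.** Consider cylindrical functions

$$
\varphi_t(x)=\varphi(t,x)=\psi(t,\pi^dx),\qquad \pi^dx=(\langle x,e_1\rangle,\dots,\langle x,e_d\rangle),
$$

where $e_1,\dots,e_d$ is any finite orthonormal family in $X$. Let $\mathcal C$ be the vector space of those $\varphi$ for which $\psi\in C^\infty(\mathbb R\times\mathbb R^d)$ is bounded, together with each of its derivatives. Given a bounded interval $J$, we call $\varphi$ a *test function* if $\psi\in C_c^\infty(\operatorname{int}J\times\mathbb R^d)$.

**Definition 2** (Triangular Flow)**.** A *triangular flow* on $J$ consists of a narrowly continuous curve $(\gamma_t)_{t\in J}$ in $\mathcal P(X)$ and a Borel field $v:J\times X\to U$ such that $\int_J\gamma_t(|v_t|)\,dt<\infty$ and

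$$
\int_J\int_X\big(\partial_t\varphi+\langle v_t,\nabla\varphi\rangle\big)\,d\gamma_t\,dt=0\qquad\text{for every test function }\varphi. \tag{3}
$$

Its *action* is $\int_J\|v_t\|^p_{L^p(\gamma_t)}\,dt$.

Triangularity is the requirement that $v$ take values in $U$. The integrability condition holds whenever the action is finite, so it excludes no relevant competitor. A routine cutoff extends (3) to all of $\mathcal C$.

**Lemma 1** (Integration along a Flow)**.** *For a triangular flow on $J$, times $a<b$ in $J$, and $\varphi\in\mathcal C$,*

$$
\gamma_b(\varphi_b)-\gamma_a(\varphi_a)=\int_a^b\int_X\big(\partial_t\varphi+\langle v_t,\nabla\varphi\rangle\big)\,d\gamma_t\,dt. \tag{4}
$$

**Smooth Subsolutions.** The next lemma is the main step. Informally, it connects $f$ to $g$ by a smooth function that grows at rate at most $|w|^p$ along any motion with velocity $w\in U$.

**Lemma 2** (Dual Pairs Yield Smooth Subsolutions)**.** *For every dual pair $(f,g)$ there is a sequence $\varphi^n\in\mathcal C$ such that*

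*(a) $\partial_t\varphi^n(t,x)+\langle w,\nabla\varphi^n(t,x)\rangle\le|w|^p$ for all $t\in[0,1]$, $x\in X$ and $w\in U$;*

*(b) $\nu(g)-\eta(f)\le\liminf_n\big[\nu(\varphi^n_1)-\eta(\varphi^n_0)\big]$ for all $\eta,\nu\in\mathcal P(X)$.*

Taking $w=v_t(x)$ in (a) bounds the right-hand side of (4) by the action. Together with (b), this gives the harder half of the theorem.

**Theorem 1** (Conditional Benamou-Brenier)**.** *Let $1\le p<\infty$ and $\eta,\nu\in\mathcal P_p^\mu(X)$. Then*

$$
W_p^\mu(\eta,\nu)^p=\min\Big\{\int_0^1\|v_t\|_{L^p(\gamma_t)}^p\,dt\ :\ (\gamma_t,v_t)\text{ is a triangular flow on }[0,1],\ \gamma_0=\eta,\ \gamma_1=\nu\Big\}. \tag{5}
$$

*The minimum is attained by a flow whose curve is a constant speed geodesic in $\mathcal P_p^\mu(X)$.*

By the last assertion, (5) remains true if competitors are required to be $W_p^\mu$-continuous curves in $\mathcal P_p^\mu(X)$. The unconditional theorem is the special case $Y=\{0\}$.

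**Absolutely Continuous Curves.** Let $I$ be a bounded open interval. A curve $(\gamma_t)_{t\in I}$ in $\mathcal P_p^\mu(X)$ is *absolutely continuous* if, for some $m\in L^1(I)$, we have $W_p^\mu(\gamma_a,\gamma_b)\le\int_a^bm\,dt$ for all $a<b$ in $I$. In that case the metric derivative

$$
|\gamma'|(t)=\lim_{h\to0}W_p^\mu(\gamma_t,\gamma_{t+h})/|h|
$$

exists almost everywhere and is the smallest admissible $m$ [Ambrosio et al., 2005, Theorem 1.1.2].

The next two statements are Theorems 4 and 3 of Kerrigan et al. [2024]. The first follows by composing the functions of Lemma 2 with a change of time.

**Theorem 2** (Triangular Flows are Absolutely Continuous)**.** *Let $(\gamma_t,v_t)$ be a triangular flow on $I$ with $\gamma_t\in\mathcal P_p^\mu(X)$ and $\|v_t\|_{L^p(\gamma_t)}\in L^1(I)$. Then $(\gamma_t)$ is absolutely continuous, and $|\gamma'|(t)\le\|v_t\|_{L^p(\gamma_t)}$ for almost every $t$.*

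For the converse we claim no new idea. We condense the Hahn-Banach argument of Ambrosio et al. [2005, Theorem 8.3.1], which Kerrigan et al. also follow.

**Theorem 3** (Absolutely Continuous Curves are Triangular Flows)**.** *Let $1<p<\infty$, and let $(\gamma_t)_{t\in I}$ be absolutely continuous in $\mathcal P_p^\mu(X)$. Then there is a field $v$ such that $(\gamma_t,v_t)$ is a triangular flow and $\|v_t\|_{L^p(\gamma_t)}\le|\gamma'|(t)$ for almost every $t$.*

## 6 Conclusion

The conditional Benamou-Brenier theorem follows from static duality, the convexity of $|w|^p$ and a convolution. The triangular constraint only restricts the Hopf-Lax infimum to $w\in U$, and infinite dimensions only add a projection inside the convolution.

**Limitations.** The argument bounds distances and does not represent a given flow by trajectories, so it cannot replace the superposition principle where trajectories are needed. It also relies on the linear structure of $X$, and so does not cover the curved foliations of Ledesma et al. [2026].

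## A Proofs: Section 4

We place the conditional distance between the dual and primal values of a single transport problem on $X$.

**Proposition 2** (restated)**.** *Identity (2) holds for all $\eta,\nu\in\mathcal P_p^\mu(X)$.*

*Proof.* By Proposition 1 on $U$, the function $W_p^p$ is a supremum of narrowly continuous functions, and so is lower semicontinuous. Hence $y\mapsto W_p^p(\eta^y,\nu^y)$ is Borel. It is at most $2^{p-1}\int|u|^p\,d(\eta^y+\nu^y)$, so $W_p^\mu(\eta,\nu)<\infty$.

Set $c(x,x')=|x'-x|^p$ if $x'-x\in U$, and $c(x,x')=\infty$ otherwise. This cost is lower semicontinuous because $U$ is closed. Proposition 1 shows that the minimal cost $K$ over $\Pi(\eta,\nu)$ is attained and equals the supremum in (2).

Let $(f,g)$ be a dual pair. Integrating $g(y,u')-f(y,u)\le|u'-u|^p$ against couplings of $\eta^y$ and $\nu^y$ gives

$$
\nu^y\big(g(y,\cdot)\big)-\eta^y\big(f(y,\cdot)\big)\le W_p^p(\eta^y,\nu^y).
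$$

Integrating in $y$ and taking the supremum yields $K\le W_p^\mu(\eta,\nu)^p<\infty$.

A coupling of finite cost is the law of a pair $(Z,Z+\Delta)$ with $\Delta\in U$, so $K$ is also the minimum in (2). Take a minimizer. The variables $Z$ and $Z+\Delta$ have the same $Y$-component. Conditionally on its value $y$, their $U$-components have laws $\eta^y$ and $\nu^y$, for $\mu$-almost every $y$. Thus $W_p^p(\eta^y,\nu^y)\le\mathbb E\big[|\Delta|^p\mid y\big]$, and integration gives $W_p^\mu(\eta,\nu)^p\le K$. ∎

## B Proofs: Section 5

### B.1 Continuity Equation

**Lemma 1** (restated)**.** *Every triangular flow on $J$ satisfies (4) for all $a<b$ in $J$ and all $\varphi\in\mathcal C$.*

*Proof.* Write $\varphi=\psi(t,\pi^dx)$, and put

$$
F(t)=\gamma_t(\varphi_t),\qquad G(t)=\gamma_t\big(\partial_t\varphi+\langle v_t,\nabla\varphi\rangle\big).
$$

The function $G$ is integrable. The function $F$ is continuous, since $(\gamma_t)$ is narrowly continuous and $\varphi$ is bounded and Lipschitz.

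Take $\zeta\in C_c^\infty(a,b)$ and $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi(0)=1$, and apply (3) to the test function $\zeta(t)\chi(\pi^dx/R)\varphi(t,x)$. As $R\to\infty$, the factor $\chi(\pi^dx/R)$ tends to $1$ pointwise and its gradient is $O(1/R)$. The integrand is dominated by a constant multiple of $1+|v_t|$, so in the limit $\int_a^b(\zeta'F+\zeta G)\,dt=0$. Thus $F'=G$ in distributions on $(a,b)$, and the continuity of $F$ on $[a,b]$ gives (4). ∎

### B.2 Smooth Subsolutions

**Lemma 2** (restated)**.** *Every dual pair $(f,g)$ admits a sequence $\varphi^n\in\mathcal C$ with properties (a) and (b).*

*Proof.* **Step one: interpolation.** For $t\in[0,1]$ and $x\in X$, define the Hopf-Lax function

$$
Q(t,x)=\inf_{w\in U}\big\{f(x-tw)+t|w|^p\big\}.
$$

As an infimum of continuous functions, $Q$ is upper semicontinuous and hence Borel. The choice $w=0$ gives $Q(t,x)\le f(x)$. By (1) and $t^p\le t$, every term in the infimum is at least $g(x)$. Therefore

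$$
g(x)\le Q(t,x)\le f(x). \tag{6}
$$

Next let $0\le t<t+h\le1$ and $w,w'\in U$, and put $\bar w=(tw'+hw)/(t+h)$. Then $x+hw-(t+h)\bar w=x-tw'$, and convexity gives

$$
Q(t+h,x+hw)\le f(x-tw')+(t+h)|\bar w|^p\le f(x-tw')+t|w'|^p+h|w|^p.
$$

Taking the infimum over $w'$, we obtain

$$
Q(t+h,x+hw)\le Q(t,x)+h|w|^p. \tag{7}
$$

**Step two: smoothing.** Choose increasing finite-dimensional subspaces $Y_n\subset Y$ and $U_n\subset U$ with dense unions. The orthogonal projection $P_n$ onto $X_n=Y_n\times U_n$ maps $U$ into $U$, and $P_nx\to x$ for every $x$.

For $n\ge2$, let $\lambda_n=1-1/n$, and let $k_n$ be a smooth probability density on $\mathbb R\times X_n$ with compact support in $\{(s,z):0<s<1/n,\ |z|<1/n\}$. Extend $Q$ by zero for $t\notin[0,1]$, and set

$$
\varphi^n(t,x)=\int_{\mathbb R\times X_n}Q\big(\lambda_nt+s,\ \lambda_nP_nx+z\big)\,k_n(s,z)\,ds\,dz. \tag{8}
$$

This is the convolution of a bounded Borel function on $\mathbb R\times X_n$ with a $C_c^\infty$ kernel, evaluated at $\lambda_n(t,P_nx)$. Hence $\varphi^n\in\mathcal C$. For $t\in[0,1]$, the time $\lambda_nt+s$ lies in $(0,1)$ on the support of $k_n$, so (6) and (7) apply under the integral.

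**Part (a).** Let $0\le t<t+h\le1$ and $w\in U$. Apply (7) inside (8), with time step $\lambda_nh$ and velocity $P_nw\in U$. This gives

$$
\varphi^n(t+h,x+hw)-\varphi^n(t,x)\le\lambda_nh\,|P_nw|^p\le h|w|^p.
$$

Dividing by $h$ and letting $h\downarrow0$ proves (a) for $t<1$. The case $t=1$ follows by continuity.

**Part (b).** Put $f_n(x)=\int f(\lambda_nP_nx+z)\,k_n(s,z)\,ds\,dz$, and define $g_n$ in the same way. By (6), we have $\varphi_0^n\le f_n$ and $\varphi_1^n\ge g_n$. On the support of $k_n$,

$$
|\lambda_nP_nx+z-x|\le|P_nx-x|+(|x|+1)/n\longrightarrow0.
$$

Since $f$ and $g$ are bounded and continuous, $f_n\to f$ and $g_n\to g$ pointwise and boundedly. Consequently

$$
\nu(\varphi^n_1)-\eta(\varphi^n_0)\ge\nu(g_n)-\eta(f_n)\longrightarrow\nu(g)-\eta(f).\qquad ∎
$$

### B.3 Conditional Benamou-Brenier Theorem

**Theorem 1** (restated)**.** *Identity (5) holds, and the minimum is attained along a constant speed geodesic in $\mathcal P_p^\mu(X)$.*

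*Proof.* **Step one: the lower bound.** Let $(\gamma_t,v_t)$ be a triangular flow from $\eta$ to $\nu$, and let $(f,g)$ be a dual pair. Lemma 1 and Lemma 2(a), with $w=v_t(x)$, give

$$
\nu(\varphi_1^n)-\eta(\varphi_0^n)=\int_0^1\int_X\big(\partial_t\varphi^n+\langle v_t,\nabla\varphi^n\rangle\big)\,d\gamma_t\,dt\le\int_0^1\int_X|v_t|^p\,d\gamma_t\,dt.
$$

By Lemma 2(b), the action is at least $\nu(g)-\eta(f)$. Taking the supremum in (2) shows that it is at least $W_p^\mu(\eta,\nu)^p$.

**Step two: attainment.** Let $(Z,\Delta)$ be a minimizer in (2), and let $\gamma_t$ be the law of $Z_t=Z+t\Delta$. This is a narrowly continuous curve in $\mathcal P_p^\mu(X)$ from $\eta$ to $\nu$. Let $\tau$ be uniform on $[0,1]$ and independent of $(Z,\Delta)$, so that $(\tau,Z_\tau)$ has law $d\gamma_t\,dt$. Choose a Borel map $v:[0,1]\times X\to U$ with

$$
v_\tau(Z_\tau)=\mathbb E[\Delta\mid\tau,Z_\tau].
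$$

By Jensen's inequality, the action $\mathbb E|v_\tau(Z_\tau)|^p$ is at most $\mathbb E|\Delta|^p=W_p^\mu(\eta,\nu)^p$. For a test function $\varphi$, the left-hand side of (3) equals

$$
\mathbb E\big[\partial_t\varphi(\tau,Z_\tau)+\langle\Delta,\nabla\varphi(\tau,Z_\tau)\rangle\big]=\mathbb E\int_0^1\frac{d}{dt}\varphi(t,Z_t)\,dt=0.
$$

Thus $(\gamma_t,v_t)$ is a triangular flow, and (5) follows.

Finally, the pair $(Z_s,(t-s)\Delta)$ in (2) gives $W_p^\mu(\gamma_s,\gamma_t)\le(t-s)W_p^\mu(\eta,\nu)$ for $s\le t$. The triangle inequality along the times $0,s,t,1$ forces equality, so the curve is a constant speed geodesic. ∎

### B.4 Absolutely Continuous Curves

The results of this subsection are not used above.

**Theorem 2** (restated)**.** *A triangular flow in $\mathcal P_p^\mu(X)$ with $m(t)=\|v_t\|_{L^p(\gamma_t)}\in L^1(I)$ is absolutely continuous, with $|\gamma'|\le m$ almost everywhere.*

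*Proof.* Fix $a<b$ in $I$ and $\delta>0$. Set

$$
L=\int_a^b(m+\delta)\,dt,\qquad \rho=\frac{m+\delta}{L},\qquad \theta(t)=\int_a^t\rho\,ds,
$$

so that $\theta$ maps $[a,b]$ onto $[0,1]$. Choose $\rho_k\in C_c^\infty(a,b)$ converging to $\rho$ in $L^1(a,b)$. Their primitives $\theta_k(t)=\int_a^t\rho_k\,ds$ converge uniformly to $\theta$ on $[a,b]$.

Let $(f,g)$ be a dual pair, with $\varphi^n$ as in Lemma 2. Apply Lemma 1 to $\varphi^n(\theta_k(t),x)\in\mathcal C$. Since $\varphi^n$ and its first derivatives are bounded and Lipschitz, we may let $k\to\infty$ to obtain

$$
\gamma_b(\varphi_1^n)-\gamma_a(\varphi_0^n)=\int_a^b\int_X\Big(\rho(t)\,(\partial_t\varphi^n)(\theta(t),x)+\big\langle v_t(x),\nabla\varphi^n(\theta(t),x)\big\rangle\Big)\,d\gamma_t\,dt.
$$

By Lemma 2(a) with $w=v_t(x)/\rho(t)$, and since $m\le L\rho$, the right-hand side is at most

$$
\int_a^b\rho^{1-p}m^p\,dt\le L^p\int_a^b\rho\,dt=L^p.
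$$

Lemma 2(b) and (2) now give $W_p^\mu(\gamma_a,\gamma_b)\le L$. Letting $\delta\downarrow0$ yields $W_p^\mu(\gamma_a,\gamma_b)\le\int_a^bm\,dt$, which proves both claims. ∎

**Theorem 3** (restated)**.** *For $1<p<\infty$, every absolutely continuous curve in $\mathcal P_p^\mu(X)$ is the curve of a triangular flow with $\|v_t\|_{L^p(\gamma_t)}\le|\gamma'|(t)$ almost everywhere.*

*Proof.* Let $q=p/(p-1)$, and let $m$ be a finite, nonnegative Borel version of $|\gamma'|$. By (2),

$$
|\gamma_t(\phi)-\gamma_s(\phi)|\le\operatorname{Lip}(\phi)\,W_p^\mu(\gamma_s,\gamma_t) \tag{9}
$$

for every bounded Lipschitz $\phi$ on $X$. In particular, the curve is narrowly continuous.

**Step one: an estimate on smooth functions.** Let $\mathcal C_0$ be the vector space of those $\varphi\in\mathcal C$ that vanish for $t$ outside some compact subset of $I$. It contains all test functions. For $\varphi\in\mathcal C_0$, the function $F(t)=\gamma_t(\varphi_t)$ has compact support, and it is absolutely continuous by (9) and the Lipschitz continuity of $\varphi$.

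Put $r=\min(p,2)>1$. The first-order Taylor remainder of $\varphi$ at an increment of length $\ell$ is at most $C\min(\ell,\ell^2)\le C\ell^r$. Take a minimizer $(Z,\Delta)$ in (2) for $\gamma_t$ and $\gamma_{t+h}$, and write $d_h=W_p^\mu(\gamma_t,\gamma_{t+h})$. Expanding $\varphi(t+h,Z+\Delta)$ around $(t,Z)$ and using Hölder's inequality, we get

$$
\big|F(t+h)-F(t)-h\,\gamma_t(\partial_t\varphi)\big|\le d_h\,\|\nabla_u\varphi_t\|_{L^q(\gamma_t)}+C'\big(|h|^r+d_h^r\big).
$$

Only the $U$-component $\nabla_u\varphi$ of the gradient appears, because $\Delta\in U$. Dividing by $|h|$ and letting $h\to0$ gives

$$
|F'(t)-\gamma_t(\partial_t\varphi)|\le m(t)\|\nabla_u\varphi_t\|_{L^q(\gamma_t)}\qquad\text{for almost every }t.
$$

Since $\int_IF'\,dt=0$, it follows that

$$
\Big|\int_I\gamma_t(\partial_t\varphi)\,dt\Big|\le N(\nabla_u\varphi),\qquad\text{where }N(w)=\int_Im(t)\,\|w_t\|_{L^q(\gamma_t)}\,dt. \tag{10}
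$$

**Step two: the vector field.** Define the finite measure $d\sigma=m(t)\,d\gamma_t\,dt$ on $I\times X$. By Hölder's inequality, $N(w)\le\|m\|_{L^1}^{1/p}\|w\|_{L^q(\sigma)}$, so $N$ is a continuous seminorm on $L^q(\sigma;U)$.

By (10), the map $\nabla_u\varphi\mapsto-\int_I\gamma_t(\partial_t\varphi)\,dt$ is a well-defined linear functional dominated by $N$. The Hahn-Banach theorem and the duality $L^q(\sigma;U)^*=L^p(\sigma;U)$ provide a Borel field $\hat v\in L^p(\sigma;U)$ such that

$$
\int\langle\hat v,\nabla_u\varphi\rangle\,d\sigma=-\int_I\gamma_t(\partial_t\varphi)\,dt,\qquad\int\langle\hat v,w\rangle\,d\sigma\le N(w) \tag{11}
$$

for all $\varphi\in\mathcal C_0$ and $w\in L^q(\sigma;U)$.

Let $\beta(t)=\|\hat v_t\|_{L^p(\gamma_t)}$ and $E=\{t:m(t)>0,\ \beta(t)>1\}$. In (11), take $w=\mathbf 1_E(t)\,|\hat v|^{p-2}\hat v$, understood as zero where $\hat v=0$. This gives

$$
\int_Em\,\beta^p\,dt\le\int_Em\,\beta^{p-1}\,dt<\infty,
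$$

so $E$ is a null set. Therefore the $U$-valued field $v_t=m(t)\hat v_t$ satisfies $\|v_t\|_{L^p(\gamma_t)}\le m(t)$ almost everywhere. The first identity in (11) is the continuity equation (3) for this field. ∎
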